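# A Shared-Rounding Proof of the Correctness of Log-Convex Interpolation for $\ell_p$-Norm Metric Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

*Metric differential privacy (mDP)* asks that the log-probability of every output be a Lipschitz function of the secret input. Qiu (2026) showed that this Lipschitz property passes from a grid of anchors to a continuous domain under log-convex interpolation, provided that the per-axis budgets obey a dual-norm condition. That proof, like the shorter ones obtainable from the literature on multilinear extensions, needs one argument inside a cell and another to pass between cells.

In this paper, we give a single argument for all pairs of inputs. We round both inputs to the grid with the same random shift. The interpolated log-value is the expected log-value at the rounded input, and the rounding preserves every coordinate distance in expectation. The theorem follows in one chain of inequalities, with its original constant, in every dimension and for every $p\in[1,\infty]$.

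## 1 Introduction

Under mDP [2], two secrets must be harder to tell apart the closer they are. On a small finite domain, the most useful mDP mechanism can be found by linear programming [3]. To reach continuous and fine-grained domains, Qiu [1] optimizes only at the corners of a grid, called *anchors*, and assigns to every other record a weighted geometric mean of the distributions at the corners of its cell.

The privacy of this construction rests on the main theorem of that paper, *Correctness of Log-Convex Interpolation* [1, Theorem 2]. It states that constraints between neighboring anchors imply an $\ell_p$-Lipschitz bound on the whole domain. Its proof uses two one-dimensional propositions, four lemmas, an induction over a pair of binary trees, and a composition theorem.

Shorter proofs can be assembled from known results, because the logarithm of the interpolant is multilinear on each cell. On one cube, multilinear interpolation preserves the $\ell_1$-Lipschitz constant, as one sees by differentiation [4, Lemma 3.2] or by a folklore coupling of Bernoulli variables [5, Lemma 16]. The estimates for different cubes must then be glued together, as in [6].

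**Our contributions.** We replace the Bernoulli coupling by a rounding map defined on the whole grid. The global theorem then takes only as many steps as the folklore lemma takes for a single cube.

- We prove the main theorem of [1] (**Theorem 1**) without derivatives, induction on the dimension, gluing, or cases according to the cells of the two records. Beyond elementary probability, we use only Hölder's inequality.
- We recover the mDP guarantee of the normalized mechanism (**Proposition 2**), and observe that the same proof covers an interpolant that reads $N+1$ anchors per record instead of $2^N$.

The rounding map is the classical dithered quantizer, and its properties are known. Our contribution is the resulting proof of the grid theorem.

Section 2 fixes the definitions and Section 3 explains the idea. The complete proof occupies Sections 4 and 5.1. Section 6 compares it with earlier work, and Section 7 concludes.

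## 2 Preliminaries

### 2.1 $\ell_p$-norm mDP

Let $\mathcal X\subseteq\mathbb R^N$ be the secret domain and $\mathcal Y$ a discrete output set. For $p\in[1,\infty]$, write $d_p(\mathbf x,\mathbf x')=\|\mathbf x-\mathbf x'\|_p$, and let $q$ be the dual exponent, so that $1/p+1/q=1$.

**Definition 1 (mDP).** A mechanism with output distributions $z(\cdot\mid\mathbf x)$ satisfies *$(\epsilon,d_p)$-mDP* if
$$z(\mathbf y\mid\mathbf x)\le e^{\epsilon d_p(\mathbf x,\mathbf x')}z(\mathbf y\mid\mathbf x')\qquad\text{for all }\mathbf x,\mathbf x'\in\mathcal X,\ \mathbf y\in\mathcal Y.$$

Per-axis budgets $\epsilon_1,\dots,\epsilon_N\ge0$ satisfy the *budget composition condition* if
$$\|(\epsilon_1,\dots,\epsilon_N)\|_q\le\epsilon.\tag{1}$$
This is the condition of [1]. It reads $\max_\ell\epsilon_\ell\le\epsilon$ for $p=1$, and $\sum_\ell\epsilon_\ell^{p/(p-1)}\le\epsilon^{p/(p-1)}$ for $p>1$, with exponent $1$ when $p=\infty$.

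### 2.2 Anchors and Interpolation

The domain $\mathcal X$ lies in a box, which is divided into closed axis-aligned cells with side lengths $\boldsymbol\Delta=(\Delta_1,\dots,\Delta_N)$. We place the origin at a corner of the box. The *anchors* are the corners of the cells. Two anchors are *$\ell$-neighbors* if they are the endpoints of a cell edge parallel to axis $\ell$.

The proof in [1] also uses a full rectangular grid, tacitly, in its Lemma 2. Appendix A shows that our proof applies to every union of grid cells on which the theorem is true.

**Definition 2 (Log-Convex Interpolation [1]).** Let $\mathbf x$ lie in a cell with lowest corner $\mathbf c$. Write $\mathbf x=\mathbf c+\boldsymbol\theta\odot\boldsymbol\Delta$, where $\boldsymbol\theta\in[0,1]^N$ and $\odot$ is the coordinatewise product. Given distributions $z(\cdot\mid\mathbf a)$ at the anchors $\mathbf a$, define
$$\ln f_{\rm int}(\mathbf x,\mathbf y)=\sum_{\boldsymbol\gamma\in\{0,1\}^N}w(\boldsymbol\gamma)\,\ln z(\mathbf y\mid\mathbf c+\boldsymbol\gamma\odot\boldsymbol\Delta),$$
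where
$$w(\boldsymbol\gamma)=\prod_{\ell=1}^N\big[\gamma_\ell\theta_\ell+(1-\gamma_\ell)(1-\theta_\ell)\big].$$

The coefficient $\lambda^\ell$ of [1] is $1-\theta_\ell$. If $\mathbf x$ lies in several cells, any one of them may be used.

We take all anchor probabilities to be positive. This loses nothing: under the neighbor constraints $z(\mathbf y\mid\mathbf a)\le e^{\epsilon_\ell\Delta_\ell}z(\mathbf y\mid\mathbf b)$, an output with probability zero at one anchor has probability zero at all of them and can be discarded.

## 3 Framework

The proof has three steps.

① **Rounding.** Read $w(\boldsymbol\gamma)$ as the probability that $\mathbf x$ is rounded to the corner indexed by $\boldsymbol\gamma$.

② **Anchor comparison.** Round both records with the same randomness, and compare the two resulting anchors along the grid.

③ **Averaging.** Take expectations, which turns the coordinate distances between the anchors into those between the records.

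**Intuition behind shared rounding.** Qiu [1, Section 3] points out an obstacle to a direct proof: by convexity, the average distance from the corners around $\mathbf x$ to a fixed record $\mathbf x'$ can exceed the distance from $\mathbf x$ to $\mathbf x'$. This loss disappears in each coordinate when $\mathbf x'$ is rounded together with $\mathbf x$. A shared shift never reverses the order of two numbers, so the absolute value of their rounded difference can be dropped before averaging.

## 4 One-Dimensional Rounding

**Proposition 1 (Dithered Rounding).** Let $\Delta>0$, let $U$ be uniform on $[0,1)$, and set $R(t)=\Delta\lfloor t/\Delta+U\rfloor$ for all $t\in\mathbb R$.

(a) If $t=(k+\theta)\Delta$ with $k\in\mathbb Z$ and $\theta\in[0,1]$, then $R(t)=(k+1)\Delta$ with probability $\theta$, and $R(t)=k\Delta$ otherwise.

(b) For all $s,t\in\mathbb R$, we have $\mathbb E|R(t)-R(s)|=|t-s|$.

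*Proof.* The integer $\lfloor\theta+U\rfloor$ is $1$ if $U\ge1-\theta$ and $0$ otherwise. This gives (a), and hence $\mathbb E R(t)=t$. Since $R$ is nondecreasing, for $s\le t$ we get $\mathbb E|R(t)-R(s)|=\mathbb E R(t)-\mathbb E R(s)=t-s$. ∎

## 5 Multi-Dimensional Interpolation

### 5.1 The Lipschitz Bound

**Theorem 1 (Correctness of Log-Convex Interpolation; Theorem 2 of [1]).** Assume (1), and suppose that for every $\ell$, every pair of $\ell$-neighbors $\mathbf a,\mathbf b$, and every $\mathbf y\in\mathcal Y$,
$$|\ln z(\mathbf y\mid\mathbf a)-\ln z(\mathbf y\mid\mathbf b)|\le\epsilon_\ell\Delta_\ell.$$
Then for all $\mathbf x,\mathbf x'\in\mathcal X$ and $\mathbf y\in\mathcal Y$,
$$|\ln f_{\rm int}(\mathbf x,\mathbf y)-\ln f_{\rm int}(\mathbf x',\mathbf y)|\le\epsilon\,d_p(\mathbf x,\mathbf x').$$

*Proof.* Fix $\mathbf y$ and put $g(\mathbf a)=\ln z(\mathbf y\mid\mathbf a)$.

① Let $R_1,\dots,R_N$ be independent rounding maps as in Proposition 1, with spacings $\Delta_1,\dots,\Delta_N$, and put $\mathbf R(\mathbf x)=(R_1(x_1),\dots,R_N(x_N))$. By Proposition 1(a) and independence, $\mathbf R(\mathbf x)$ is the corner $\mathbf c+\boldsymbol\gamma\odot\boldsymbol\Delta$ of the cell of $\mathbf x$ with probability $w(\boldsymbol\gamma)$. Thus, for every $\mathbf x\in\mathcal X$,
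$$\ln f_{\rm int}(\mathbf x,\mathbf y)=\mathbb E\,g(\mathbf R(\mathbf x)).\tag{2}$$

② One can walk from any anchor $\mathbf a$ to any anchor $\mathbf b$ using $|a_\ell-b_\ell|/\Delta_\ell$ steps along each axis $\ell$. A step along axis $\ell$ changes $g$ by at most $\epsilon_\ell\Delta_\ell$, so
$$|g(\mathbf a)-g(\mathbf b)|\le\sum_\ell\epsilon_\ell|a_\ell-b_\ell|.\tag{3}$$

③ Apply (3) to $\mathbf R(\mathbf x)$ and $\mathbf R(\mathbf x')$, then Proposition 1(b), then Hölder's inequality with (1):
$$\big|\mathbb E\,g(\mathbf R(\mathbf x))-\mathbb E\,g(\mathbf R(\mathbf x'))\big|
\le\sum_\ell\epsilon_\ell\,\mathbb E|R_\ell(x_\ell)-R_\ell(x'_\ell)|
=\sum_\ell\epsilon_\ell|x_\ell-x'_\ell|
\le\epsilon\,d_p(\mathbf x,\mathbf x').$$
By (2), this is the claim. ∎

**Remark.** The rounding is used only in the analysis. Equation (2) is an identity for the deterministic interpolant of [1], so the mechanism is unchanged.

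### 5.2 Normalization

The mechanism of [1] reports $\mathbf y$ with probability
$$\overline f_{\rm int}(\mathbf x,\mathbf y)=\frac{f_{\rm int}(\mathbf x,\mathbf y)}{Z(\mathbf x)},\qquad Z(\mathbf x)=\sum_{\mathbf y'\in\mathcal Y}f_{\rm int}(\mathbf x,\mathbf y').$$
The sum $Z(\mathbf x)$ is positive, and it is at most $1$ by the weighted AM–GM inequality. For completeness we include the privacy guarantee. As in [1], it follows by the standard argument for the exponential mechanism [13].

**Proposition 2 (Proposition 3 of [1]).** Under the hypotheses of Theorem 1, $\overline f_{\rm int}$ satisfies $(2\epsilon,d_p)$-mDP.

*Proof.* Put $K=e^{\epsilon d_p(\mathbf x,\mathbf x')}$. Theorem 1 gives $f_{\rm int}(\mathbf x,\mathbf y)\le Kf_{\rm int}(\mathbf x',\mathbf y)$. Exchanging the records and summing over $\mathbf y$ gives $Z(\mathbf x')\le KZ(\mathbf x)$. Hence $\overline f_{\rm int}(\mathbf x,\mathbf y)\le K^2\,\overline f_{\rm int}(\mathbf x',\mathbf y)$. ∎

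**Discussion: Interpolating from $N+1$ anchors.** Independence of the maps $R_\ell$ was used only to identify the weights in (2). Suppose instead that all coordinates use the same $U$, and take (2) as the definition of the interpolant. As $U$ increases, each coordinate of $\mathbf R(\mathbf x)$ jumps at most once, so at most $N+1$ corners receive positive weight. This is the classical simplex interpolant [14], also known as the Lovász extension [15], applied to $g$.

Theorem 1 and Proposition 2 hold for this interpolant with the same proofs. It avoids the $2^N$ terms per record that [1] lists among its limitations, although it does not reduce the number of anchors to be optimized.

## 6 Related Works

*Interpolation of private mechanisms.* Guo et al. [7] interpolate the log-probabilities of a scalar mDP mechanism and apply the result coordinate by coordinate. Qiu [1] treats general mechanisms on an $N$-dimensional grid, and the construction and the statements of Theorem 1 and Proposition 2 are taken from that paper. Liu and Qiu [8] develop a framework for multi-stage extension, based on local constraints, consistency on overlaps, and preservation of privacy between stages. Its grid instance again uses one-dimensional interpolation and dimension-wise composition.

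*Lipschitz bounds for multilinear interpolation.* Lancien and Pernecká [4, Lemma 3.2] prove the $\ell_1$ bound on a cube by estimating partial derivatives. Aliaga and Medina [6] pass from cubes to the lattice by cutting segments into pieces that each lie in one cube. The argument closest to ours is the folklore coupling recorded by Hollender et al. [5, Lemma 16], and on a single cell our proof reduces to a weighted form of it. The table lists what each route needs to reach Theorem 1, apart from Hölder's inequality, which all of them use.

| Route | Main estimate | Further work for arbitrary pairs |
|---|---|---|
| Qiu [1] | Walk between anchors, six-point lemma, one-coordinate interpolation identity, tree induction | Intra-interval and across-interval cases, then composition over coordinates |
| Differentiation [4], glued as in [6] | Partial derivative bounds and the mean value theorem on one cell | Agreement on shared faces, subdivision of a segment, summation over its pieces |
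| Bernoulli coupling [5], glued as in [6] | Expectation formula, walk between corners, coupling on one cell | The same three gluing steps |
| This paper | Expectation formula, walk between anchors, coupling on the whole grid | None |

Step ② is the same elementary walk as in [1, Lemma 2]. The saving comes from Proposition 1(b), which holds however many grid points separate $s$ and $t$. Agreement on shared faces is never used. It follows from (2), whose right side does not mention a cell.

*Random shifts.* Proposition 1 is standard in dithered quantization. Part (b) is a one-dimensional form of Buffon's needle and underlies the quantized embeddings of Jacques [9] and Jacques and Cambareri [10]. Identity (2) restates the classical fact that the linear B-spline is the convolution of two box functions. Lee and Naor [12] use random partitions to extend Lipschitz functions in general metric spaces. Levine and Feizi [11] average a bounded classifier over randomly shifted grids to make it $\ell_1$-Lipschitz, and observe that the shifts need not be independent.

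## 7 Conclusion

Log-convex interpolation averages the anchor log-probabilities over a monotone, unbiased rounding of the input. Applying the same rounding to two inputs carries the anchor constraints directly to the whole domain. This proves the correctness theorem of [1] with no separate treatment of cells or their boundaries.

## Appendix A: Discussions

This appendix concerns other grids. It is not needed for the proof of Theorem 1.

### A.1 Cells That Do Not Fill a Box

Call a walk through neighboring anchors *monotone* if each coordinate is monotone along it.

**Proposition 3.** Let $\mathcal X$ be a finite union of grid cells, with anchors and neighbors given by the corners and edges of those cells. Theorem 1 holds on $\mathcal X$ for all choices of $p$, budgets, and anchor distributions if and only if every two anchors are joined by a monotone walk.

*Proof.* Suppose that such walks exist. The point $\mathbf R(\mathbf x)$ is a corner of the cell of $\mathbf x$, hence an anchor. A monotone walk from $\mathbf a$ to $\mathbf b$ has exactly $|a_\ell-b_\ell|/\Delta_\ell$ steps along axis $\ell$. The proof of Theorem 1 therefore applies unchanged.

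Conversely, suppose that no monotone walk joins $\mathbf a$ to $\mathbf b$. Let $D(\mathbf v)$ be the least length of a walk from $\mathbf a$ to the anchor $\mathbf v$, where a step along axis $\ell$ has length $\Delta_\ell$, and let $D(\mathbf v)=\infty$ if there is no walk. Then $D(\mathbf b)>d_1(\mathbf a,\mathbf b)$. Take two outputs and set
$$h(\mathbf v)=\min\{D(\mathbf v),\,d_1(\mathbf a,\mathbf b)+1\},\qquad z(\mathbf y_1\mid\mathbf v)=\tfrac12e^{-h(\mathbf v)},\qquad z(\mathbf y_2\mid\mathbf v)=1-\tfrac12e^{-h(\mathbf v)}.$$
The function $h$ changes by at most $\Delta_\ell$ between $\ell$-neighbors, and $t\mapsto\ln(1-e^{-t}/2)$ has derivative in $(0,1]$ for $t\ge0$. So the hypotheses of Theorem 1 hold with $p=1$ and $\epsilon=\epsilon_1=\dots=\epsilon_N=1$. However, $f_{\rm int}$ agrees with $z$ at the anchors, and
$$|\ln z(\mathbf y_1\mid\mathbf a)-\ln z(\mathbf y_1\mid\mathbf b)|=h(\mathbf b)>d_1(\mathbf a,\mathbf b).$$
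Thus the conclusion fails. ∎

### A.2 Unequal Spacing

Suppose that an axis has grid points $t_0<\dots<t_n$ that are not equally spaced. Round $t=(1-\theta)t_k+\theta t_{k+1}$, where $\theta\in[0,1]$, to $t_{\lfloor k+\theta+U\rfloor}$. This map is nondecreasing in $t$, selects $t_{k+1}$ with probability $\theta$ and $t_k$ otherwise, and has mean $t$. These are the only properties of the rounding that were used. Theorem 1 therefore holds on such grids as well, with $\Delta_\ell$ in each neighbor constraint replaced by the length of the corresponding edge.
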